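# Distribution-Free Limits of Stochastic Multi-Armed Bandits with Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much control variates can be guaranteed to reduce regret when only finite variances are assumed. For normal arms and small gaps, control variates with correlation $\rho$ reduce the regret by the factor $1-\rho^2$. We show that no policy extends this law to general distributions, and we find what replaces it. Given a set known to contain the covariance matrix, we obtain the best regret constant that can be guaranteed in terms of the first two moments. The lower bound uses finitely supported arms, and a finite-time upper bound matches it. If only the sign of $\rho$ is unknown, the factor is $\rho/\operatorname{artanh}\rho$. If only the variance of the control variate is unknown, the factor exceeds $1/2$ for every $\rho$. With two control variates of unknown covariance, it equals $1$. We also find the optimal confidence radius for a mean with one control variate: Catoni's constant $2$ becomes $1+\sqrt{1-\rho^2}$, instead of $2(1-\rho^2)$.

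## 1 Introduction

In a stochastic Multi-Armed Bandits (MAB) problem, the learner samples an inferior arm until it can rule out that the arm is the best one. Regret therefore depends on how quickly a valid upper confidence bound approaches the mean reward. Information observed along with the reward can speed this up.

A Control Variate (CV) is such information. It is correlated with the reward and has a known mean, like the size of a job or the gain of a wireless channel. Verma and Hanawal (2021) introduced bandits with CVs. For jointly normal rewards and CVs, they give a regret bound in which the reward variance $\sigma^2$ is replaced by $(1-\rho^2)\sigma^2$. For other distributions, they propose indices based on jackknifing, splitting and batching, and note that these come without a finite-time guarantee.

The variance reduction by $1-\rho^2$ holds for every distribution with finite variances, so one might expect the regret bound to be equally general. This matters in the motivating applications, where traffic is bursty and job sizes are far from normal. However, the reduction requires the right regression coefficient, and rare events can hide that coefficient from the learner. We compute the resulting loss exactly. Our contributions are the following:

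- In Section 4, we find the best regret constant that can be guaranteed in terms of means and covariances. An index policy, KL-UCB-CV, attains it with a finite-time bound that is uniform over all distributions having those moments.
- In Section 5, we evaluate the constant. At $\rho=0.99$ the normal factor is $0.02$. The distribution-free factor is $0.37$ if only the sign of $\rho$ is unknown, $0.53$ if only the CV variance is unknown, and $1$ with two CVs of unknown covariance. On arms of bounded kurtosis, the same policy recovers $1-\rho^2$ at small gaps.
- In Section 6, we give a three-point example on which the worst-case regret is at least $\rho\sigma\sqrt{KT}/4$. We use it to determine the shortest distribution-free confidence intervals with CVs.

### 1.1 Related Work

**Control variates in bandits:** The model of Verma and Hanawal (2021) has been extended to parameterized bandits (Verma et al., 2023) and to intermittently available CVs (Verma et al., 2026). The sharpest earlier result we know is by Ji et al. (2025). For normal arms with one CV, whose mean is estimated from offline data, they obtain the optimal constant $2\Delta/\log(1+\Delta^2/((1-\rho^2)\sigma^2))$ for an arm with gap $\Delta$. Their non-normal extension relies on approximate normality of batched rewards.

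**Estimated coefficients:** The variance lost by estimating the coefficient is classical (Nelson, 1990) and has been revisited for prediction-powered inference (Mani et al., 2025). Deviation bounds are available for bounded CVs and sub-Gaussian residuals (Leluc et al., 2021). We assume two moments only.

**Heavy tails:** Without CVs, the optimal confidence radius is due to Catoni (2012), and to Lee and Valiant (2021) for unknown variance. Logarithmic regret is possible under moment bounds (Bubeck et al., 2013) or kurtosis bounds (Lattimore, 2017), but not without some such knowledge (Ashutosh et al., 2021). Our index and its coverage proof follow $\mathrm{KL}_{\inf}$-UCB (Agrawal et al., 2021); see Panda and Agrawal (2026) for generic reward classes. Our classes need be neither convex nor compact, and we handle them through a stability inequality (Lemma 3).

Our rare-event constructions are in the tradition of Bahadur and Savage (1956) and Devroye et al. (2016). Section 6 uses the Hellinger modulus of Donoho and Liu (1991).

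**Divergences given moments:** Nishiyama and Sason (2020) found the least relative entropy between scalar distributions with given means and variances. Matrix versions appear in Matsumoto (2013) and Bach (2022). Lemma 1 specializes these ideas to CVs, and we include its proof for completeness.

## 2 Control Variates and Relative Entropy

Let $X$ be a reward and $W\in\mathbb R^q$ a vector of CVs. All covariance matrices of $(X,W)$ in this paper are positive definite. For such a matrix $\Sigma$, the residual variance is
$$v(\Sigma)=\min_\beta \operatorname{Var}(X-\beta^\top W)=\frac1{(\Sigma^{-1})_{11}}=(1-\rho^2)\sigma^2,$$
where $\sigma^2=\operatorname{Var}X$ and $\rho$ is the multiple correlation coefficient. The function $v$ is a minimum of linear functions of $\Sigma$, so it is concave.

For two covariance matrices and a gap $\Delta>0$, put $\Sigma_s=(1-s)\Sigma+s\Sigma'$ and
$$\psi_s=\frac{\Delta^2}{v(\Sigma_s)+s(1-s)\Delta^2},\qquad J(\Delta,\Sigma,\Sigma')=\int_0^1 s\,\psi_s\,ds. \tag{1}$$

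**Lemma 1.** *Let $P$ range over distributions with mean $(\mu,\omega)$ and covariance $\Sigma$, and $Q$ over those with mean $(\mu+\Delta,\omega)$ and covariance $\Sigma'$. Then $\inf \mathrm{KL}(P,Q)=J(\Delta,\Sigma,\Sigma')$. Finitely supported pairs approach the infimum.*

Thus the relevant correlations are those of the mixtures $\Sigma_s$. They can be small even when $\Sigma$ and $\Sigma'$ both have correlation close to one. All proofs are in the Appendix.

## 3 Problem Setting

There are $K\ge2$ arms. Arm $i$ produces independent copies of $(X,W)$ from an unknown distribution $P_i$ with mean $(\mu_i,\omega_i)$ and covariance $\Sigma_i$. The learner knows $\omega_i$ and a set $\mathcal C_i$ that contains $\Sigma_i$. We assume that the reward variance is bounded on $\mathcal C_i$ and that $\underline v_i=\inf_{\mathcal C_i}v>0$. The set is otherwise arbitrary. Let $\mathcal P_i$ be the class of all distributions with CV mean $\omega_i$ and covariance in $\mathcal C_i$.

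> **Distribution-free MAB-CV problem.** In round $t$:
> 1. **Learner** chooses an arm $I_t$ using its past observations.
> 2. **Environment** draws $(X,W)$ from $P_{I_t}$.
> 3. **Feedback and Regret:** The learner sees $(X,W)$ and pays $\Delta_{I_t}$.

Here $i^\star$ is an optimal arm and $\Delta_i=\mu_{i^\star}-\mu_i$. If $N_i(T)$ counts the plays of arm $i$ in $T$ rounds, the regret is $\mathfrak R_T=\sum_i\Delta_i\,\mathbb E N_i(T)$. A policy is *consistent* if $\mathfrak R_T=o(T^a)$ for every $a>0$ and every instance in $\mathcal P_1\times\dots\times\mathcal P_K$.

We seek the best regret bound that, like the bound of Verma and Hanawal, depends on the instance only through its first two moments. For each sub-optimal arm, define
$$d_i=\inf_{\Sigma'\in\mathcal C_i}J(\Delta_i,\Sigma_i,\Sigma'). \tag{2}$$
The bound on the reward variance gives $d_i>0$.

## 4 Arms with Finite-Variance Rewards and Control Variates

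We first need a confidence set that is valid for every distribution. Put $D=(q+1)(q+4)/2$ and $c_n=1+D\log(n+1)$. Let $\hat P_{n,i}$ be the empirical distribution of the first $n$ observations of arm $i$.

**Lemma 2.** *There is a random variable $V_i\ge0$ with $\mathbb P(V_i>x)\le e^{-x}$ for all $x\ge0$ and with the following property. For every $n\ge1$, some distribution $P'$ with the same mean and covariance as $P_i$ satisfies $n\,\mathrm{KL}(\hat P_{n,i},P')<V_i+c_n$.*

### 4.1 Algorithm: KL-UCB-CV

Let $\ell_t=\log t+2\log\log t$. With $n=N_i(t-1)$ and $\sup\emptyset=-\infty$, define
$$\mathrm{UCB}_{t,i}=\sup\big\{\mathbb E_QX:\ Q\in\mathcal P_i,\ \ n\,\mathrm{KL}(\hat P_{n,i},Q)<\ell_t+c_n\big\}. \tag{3}$$

> **KL-UCB-CV**
> 1. **Input:** $(\omega_i,\mathcal C_i)$ for each arm.
> 2. Play each arm once.
> 3. For $t=K+1,K+2,\dots$, play an arm that maximizes (3).

Checking one candidate mean and covariance in (3) is a concave maximization over matrices of order $q+2$ (Appendix B). The index also requires a search over $\mathcal C_i$, which we do not claim is efficient in general.

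### 4.2 Analysis of KL-UCB-CV

With only two moments, the sample covariance has no uniform rate of convergence. We avoid it by showing that Lemma 1 is stable under perturbations of $P$, uniformly over the alternative $Q$.

**Lemma 3.** *Let $P,Q$ have equal CV means and covariances $\Sigma,\Sigma'$ with $v(\Sigma),v(\Sigma')\ge\underline v>0$. Suppose $\mathbb E_QX-\mathbb E_PX\ge\Delta>0$. Then every distribution $R$ satisfies*
$$\mathrm{KL}(R,Q)\ge J(\Delta,\Sigma,\Sigma')-8\Delta\sqrt{\mathrm{KL}(R,P)/\underline v}.$$

**Theorem 1.** *Let $T\ge3$, $\varepsilon\in(0,1/2)$ and $B_i=1+16\Delta_i^2/(\varepsilon d_i\underline v_i)$. On every instance, KL-UCB-CV satisfies*
$$\mathfrak R_T\le\sum_{i:\Delta_i>0}\Delta_i\left(\frac{\ell_T+B_i\big(2+D\log(1+B_iD/(\varepsilon d_i))\big)}{(1-2\varepsilon)\,d_i}+3\right).$$
*In particular, $\mathfrak R_T\le\sum_{i:\Delta_i>0}(\Delta_i/d_i)\log T+O(\sqrt{\log T\log\log T})$, uniformly over all instances with the given means and covariances.*

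### 4.3 Lower Bound

The next result shows that the leading constant cannot be lowered for any choice of moments.

**Theorem 2.** *Fix means $\mu_i$, covariances $\Sigma_i\in\mathcal C_i$ and $\varepsilon>0$. There is an instance with these moments and finitely supported arms on which every consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{\mathfrak R_T}{\log T}\ge\sum_{i:\Delta_i>0}\frac{\Delta_i}{d_i+\varepsilon}.$$

## 5 Gain from Control Variates

We now evaluate (2) for one arm and drop its index. Suppose the reward variance $\sigma^2$ is known, so that all matrices in $\mathcal C$ share it. Let $\rho_s$ be the multiple correlation of $\Sigma_s$, and define $\phi$ by
$$\frac1\phi=\inf_{\Sigma'\in\mathcal C}\int_0^1\frac{2s}{1-\rho_s^2}\,ds. \tag{4}$$
Since $v(\Sigma_s)\ge\underline v$ and $s(1-s)\le1/4$, equation (1) gives
$$\frac{2\phi\sigma^2}{\Delta}\le\frac{\Delta}{d}\le\frac{2\phi\sigma^2}{\Delta}\Big(1+\frac{\Delta^2}{4\underline v}\Big). \tag{5}$$
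Without CVs, $\phi=1$. So $\phi$ is the factor by which CVs improve the best possible guarantee at small gaps.

**Theorem 3.** *Let $0<\rho<1$, and let $\mathcal C$ consist of all covariance matrices that agree with the learner's knowledge. Then $\phi$ is as follows.*

| | Known besides $\sigma^2$ | $\phi$ | $\rho=0.9$ | $\rho=0.99$ |
|---|---|---|---|---|
| (a) | all of $\Sigma$ | $1-\rho^2$ | 0.19 | 0.02 |
| (b) | $\operatorname{Cov}(W)$ and $\rho^2$ | $\rho/\operatorname{artanh}\rho$ | 0.61 | 0.37 |
| (c) | $\rho$ with its sign, $q=1$ | $\dfrac{\rho^4}{2\,[\rho^2+(1-\rho^2)\log(1-\rho^2)]}$ | 0.66 | 0.53 |
| (d) | $\operatorname{Cov}(W)$ and a bound $\rho\le\bar\rho<1$ | $>0.81$ | $>0.81$ | $>0.81$ |
| (e) | $\rho^2$, $q\ge2$ | $1$ | 1 | 1 |

*In case (c), $\phi>1/2$ for every $\rho$, and $\phi\to1/2$ as $\rho\to1$.*

**Remark 1.** For $q=1$, case (b) withholds only the sign of the correlation. Even so, $\phi/(1-\rho^2)\to\infty$ as $\rho\to1$. Hence no policy satisfies
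$$\limsup_{T\to\infty}\frac{\mathfrak R_T}{\log T}\le C\sum_{i:\Delta_i>0}\Big(\frac{(1-\rho_i^2)\sigma_i^2}{\Delta_i}+\Delta_i\Big)$$
for all finite-variance arms with a universal constant $C$. Such a policy would be consistent and would contradict Theorem 2 at small gaps. This applies in particular to policies based on jackknifing, splitting or batching.

**Remark 2.** The factor $\phi$ compares worst cases over distributions with given moments, and the hard distribution depends on the gap. On well-behaved arms KL-UCB-CV does better, without being told that they are well behaved.

**Proposition 1.** *Suppose every nonzero linear function of $(X,W)$ has kurtosis at most $\kappa$ under a sub-optimal arm $P_i$. Let $\bar v_i=\sup_{\mathcal C_i}v$. Then KL-UCB-CV satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E N_i(T)}{\log T}\le\Big(\frac{\sqrt{2\bar v_i}}{\Delta_i}+3\sqrt\kappa\Big)^2.$$

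In cases (a), (b), (c) and (e) we have $\bar v_i=(1-\rho^2)\sigma^2$. The factor $1-\rho^2$ therefore returns when $\kappa\Delta^2\ll(1-\rho^2)\sigma^2$. However, if the learner knows neither the CV covariance nor a lower bound on the correlation, the gain is lost even on normal arms.

**Proposition 2.** *Let $\mathcal C_i$ consist of all matrices with reward variance $\sigma_i^2$ and multiple correlation at most $\bar\rho\in(0,1)$. On every instance with normal arms, every consistent policy has*
$$\liminf_{T\to\infty}\frac{\mathfrak R_T}{\log T}\ge\sum_{i:\Delta_i>0}\frac{2\sigma_i^2}{\Delta_i}.$$

## 6 An Example and Optimal Confidence Intervals

**A three-point example.** Let $W\sim\mathrm{Bernoulli}(p)$ indicate that a job arrives, and let $X=xW\xi$, where $\xi$ is an independent random sign. Write $P_\pm$ for the distribution of $(X,W)$ when $\mathbb E\xi=\pm b$. Given $\sigma,r>0$ and $\rho\in(0,1)$, choose
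$$p=\frac{r^2}{r^2+\rho^2\sigma^2},\qquad b=\sqrt{\frac{r^2+\rho^2\sigma^2}{r^2+\sigma^2}},\qquad x=\frac r{pb}. \tag{6}$$
Then $\mathbb EX=\pm r$ and $\operatorname{Var}X=x^2p-r^2=\sigma^2$. The correlation is $\pm b\sqrt{(1-p)/(1-pb^2)}=\pm\rho$. An affine change of $W$ gives it any prescribed mean and variance. Until a job arrives, $P_+$ and $P_-$ produce identical data, however strong the correlation is.

**Proposition 3.** *Let all arms be in case (b) with $q=1$ and common $\sigma,\rho$. For every policy and every $T\ge K$, some instance has $\mathfrak R_T\ge\rho\sigma\sqrt{KT}/4$.*

**Confidence intervals.** The same example is extremal for estimation. Fix $\sigma$, $\rho\in(0,1)$ and $\omega$. Consider all distributions with reward variance $\sigma^2$, squared multiple correlation $\rho^2$ and CV mean $\omega$. Let $r_q(n,\delta)$ be the infimum of those $r$ for which some estimator based on $n$ samples has $\mathbb P(|\hat\mu-\mu|>r)\le\delta$ under all of them.

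**Theorem 4.** *If $\delta\to0$ and $\log(1/\delta)/n\to0$, then*
$$r_q(n,\delta)=(1+o(1))\,\sigma\sqrt{\frac{C_q\log(1/\delta)}{n}},\qquad C_q=\begin{cases}1+\sqrt{1-\rho^2},&q=1,\\ 2,&q\ge2.\end{cases}$$
*For $q=1$, the constant is unchanged if the CV variance is also known.*

For comparison, Catoni's estimator gives the constant $2$ without CVs, and $2(1-\rho^2)$ when the regression coefficient is known.

## 7 Conclusion

We determined the best second-moment regret guarantee for bandits with control variates. It is governed by the residual variance along the segments that join the true covariance to the covariances the learner cannot exclude in advance. The factor $1-\rho^2$ holds for all distributions when the covariance is known. It fails by an unbounded ratio once a single sign is unknown.

Two questions remain. One is the exact dependence on kurtosis between Theorem 2 and Proposition 1. The other is whether the optimal constant can be attained efficiently for large sets $\mathcal C_i$.

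# Appendix

## A Control Variates and Divergences

We use the Hellinger distance $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, which satisfies $h^2\le\mathrm{KL}$. For $0<s<1$, put
$$H_s(P,Q)=\int\frac{(dQ-dP)^2}{(1-s)\,dP+s\,dQ}.$$
For $a,b\ge0$ we have $\int_0^1\frac{s(b-a)^2}{(1-s)a+sb}\,ds=a\log\frac ab-a+b$. By Tonelli's theorem,
$$\mathrm{KL}(P,Q)=\int_0^1sH_s(P,Q)\,ds. \tag{7}$$

Let $Y$ have finite variance under $P$ and $Q$, and put $b=\mathbb E_QY-\mathbb E_PY$. Apply Cauchy–Schwarz to $b=\int(Y-c)(dQ-dP)$, where $c$ is the mean of $Y$ under $(1-s)P+sQ$. This gives
$$H_s(P,Q)\ge\frac{b^2}{(1-s)\operatorname{Var}_PY+s\operatorname{Var}_QY+s(1-s)b^2}. \tag{8}$$

**Proof of Lemma 1.** Take $Y=X-\beta^\top W$ in (8), so that $b=\Delta$. Optimizing $\beta$ separately for each $s$ gives $H_s\ge\psi_s$. Then (7) gives $\mathrm{KL}\ge J$.

For the converse, let $M,M'$ be the second-moment matrices of $(1,X,W)$ prescribed for $P,Q$. Both are positive definite, so they are simultaneously diagonalizable by congruence:
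$$M=\sum_{j=1}^{q+2}y_jy_j^\top,\qquad M'=\sum_{j=1}^{q+2}\lambda_jy_jy_j^\top.$$
Here $\lambda_j>0$, and the vectors $y_j=(a_j,u_j)\in\mathbb R\times\mathbb R^{q+1}$ form a basis.

For each $j$ with $a_j\ne0$, let $P^0$ and $Q^0$ put masses $a_j^2$ and $\lambda_ja_j^2$ at $u_j/a_j$. These points are distinct, and $P^0,Q^0$ are probability distributions with the prescribed means. Let $e$ be the first unit vector and $M_s=(1-s)M+sM'$. Then
$$H_s(P^0,Q^0)=\sum_j\frac{a_j^2(\lambda_j-1)^2}{1-s+s\lambda_j}=e^\top(M'-M)M_s^{-1}(M'-M)e.$$
We have $(M'-M)e=(0,\Delta,0,\dots,0)^\top$. By the Schur complement formula, the lower right block of $M_s^{-1}$ is the inverse of $\Sigma_s+\operatorname{diag}(s(1-s)\Delta^2,0,\dots,0)$. The latter matrix has residual variance $v(\Sigma_s)+s(1-s)\Delta^2$. Hence $H_s(P^0,Q^0)=\psi_s$ and $\mathrm{KL}(P^0,Q^0)=J$.

It remains to restore the covariance carried by the indices with $a_j=0$. For each such $j$, add an independent vector $\zeta_ju_j$, where $\zeta_j$ is symmetric on $\{0,\pm\varepsilon^{-1/2}\}$. Let $\zeta_j$ be nonzero with probability $\varepsilon$ under $P$ and $\lambda_j\varepsilon$ under $Q$. The resulting distributions have finite support and exactly the prescribed moments. By data processing, their divergence is at most $J+O(\varepsilon)$. ∎

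**Proof of Lemma 3.** Fix $b\ge0$. Let $F(a)=(a^2-b^2)/\sqrt m$ for $a\ge0$, where $m=(1-s)a^2+sb^2$ and $0/0=0$. For $a>0$,
$$0\le F'(a)=\frac{a}{\sqrt m}\cdot\frac{m+b^2}{m}\le\frac{2}{s\sqrt{1-s}}.$$
Apply this pointwise with $b=\sqrt{dQ}$, at $a=\sqrt{dR}$ and $a=\sqrt{dP}$. With $h=h(R,P)$, the triangle inequality in $L^2$ yields
$$\sqrt{H_s(R,Q)}\ge\sqrt{H_s(P,Q)}-\frac{2h}{s\sqrt{1-s}}.$$
Since $\psi_s$ increases with the gap, $H_s(P,Q)\ge\psi_s$. Using $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$, we get
$$sH_s(R,Q)\ge s\psi_s-\frac{4h\sqrt{\psi_s}}{\sqrt{1-s}}.$$
Concavity of $v$ gives $\psi_s\le\Delta^2/\underline v$. Integrate over $s$, and use (7) and $h^2\le\mathrm{KL}(R,P)$. ∎

## B Regret Analysis of KL-UCB-CV

**Proof of Lemma 2.** Drop the arm index. Let $y_j=(1,X_j,W_j)$ and $M=\mathbb E\,y_jy_j^\top$. The set $\mathcal A=\{A\succeq0:\operatorname{tr}(AM)=1\}$ is compact, convex and of dimension $D$.

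For each $A\in\mathcal A$, the product $L_n(A)=\prod_{j\le n}y_j^\top Ay_j$ is a nonnegative martingale with mean one. So is its average $\bar L_n$ over the uniform distribution on $\mathcal A$. Put $V=\sup_{n\ge0}\log\bar L_n$. Ville's inequality gives the stated tail.

Let $A^*$ maximize $L_n$. We use the volume argument of Blum and Kalai (1999). The set $\frac n{n+1}A^*+\frac1{n+1}\mathcal A$ has relative volume $(n+1)^{-D}$. On it, $L_n\ge(\frac n{n+1})^nL_n(A^*)>L_n(A^*)/e$. Therefore
$$\log L_n(A^*)<V+c_n.$$

Put $f_j=y_j^\top A^*y_j>0$ and $G=\frac1n\sum_jy_jy_j^\top/f_j$. First-order optimality gives $\operatorname{tr}(AG)\le1$ on $\mathcal A$. Taking $A$ of rank one shows $G\preceq M$.

For $\theta\in(0,1)$, the matrix $M-\theta G$ is positive definite. It is therefore the second-moment matrix of a positive multiple $\nu$ of a normal distribution. The measure
$$P'=\nu+\frac\theta n\sum_{j\le n}\frac{\delta_{(X_j,W_j)}}{f_j}$$
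has second-moment matrix $M$, so it is a probability distribution with the required moments. Moreover, $n\,\mathrm{KL}(\hat P_n,P')=\log L_n(A^*)-n\log\theta$. Take $\theta$ close to one. ∎

Conversely, Jensen's inequality gives $n\,\mathrm{KL}(\hat P_n,Q)\ge\log L_n(A)$ whenever $A\in\mathcal A$ and $Q$ has moment matrix $M$. So, for any positive definite candidate $M$, the infimum of $n\,\mathrm{KL}(\hat P_n,Q)$ equals $\max_{\mathcal A}\log L_n$. This value is continuous in $M$. The supremum in (3) can thus be taken over countably many moments, and the index is measurable.

**Proof of Theorem 1.** Call a round $t>K$ *good* if $V_{i^\star}\le\ell_t$. The expected number of rounds after $K$ that are not good is at most $\sum_{t\ge3}1/(t\log^2t)<2$.

In a good round, $\mathrm{UCB}_{t,i^\star}\ge\mu_{i^\star}$ by Lemma 2. Suppose a sub-optimal arm $i$ with $n$ observations is played in a good round $t\le T$. Then for each $\Delta\in(0,\Delta_i)$ there is $Q\in\mathcal P_i$ with
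$$\mathbb E_QX\ge\mu_i+\Delta,\qquad n\,\mathrm{KL}(\hat P_{n,i},Q)<\ell_T+c_n. \tag{9}$$
Apply Lemma 3 with $R=\hat P_{n,i}$ and with the distribution $P'$ of Lemma 2. By (1), $J(\Delta,\Sigma_i,\Sigma')\ge(\Delta/\Delta_i)^2d_i$ for all $\Sigma'\in\mathcal C_i$. Letting $\Delta\uparrow\Delta_i$ and using the AM–GM inequality,
$$nd_i\le\ell_T+c_n+8\Delta_i\sqrt{n(V_i+c_n)/\underline v_i}\le\ell_T+\varepsilon nd_i+B_i(V_i+c_n).$$
For any $a>0$, we have $\log(n+1)\le n/a+\log(1+a)$. Taking $a=B_iD/(\varepsilon d_i)$ gives
$$n\le\frac{\ell_T+B_i\big(V_i+1+D\log(1+a)\big)}{(1-2\varepsilon)d_i}. \tag{10}$$
Different plays have different values of $n\ge1$, so (10) also bounds the number of plays of arm $i$ in good rounds. Use $\mathbb EV_i\le1$, and add the initial play and the rounds that are not good. The last claim follows with $\varepsilon=\sqrt{\log\log T/\log T}$ for large $T$. ∎

**Proof of Proposition 1.** Fix a small $\varepsilon>0$, and put $\kappa'=\kappa+\varepsilon$ and $\tau=\sqrt{\bar v_i}$. Empirical moments up to order four converge almost surely, and $\Sigma_i$ is positive definite. Hence, for all large $n$, the distribution $R=\hat P_{n,i}$ has the following property. Every nonconstant affine $Y$ has kurtosis at most $\kappa'$ under $R$ and satisfies $|\mathbb E_RY-\mathbb E_{P_i}Y|\le\varepsilon\operatorname{sd}_RY$.

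Take $Q$ from (9) with $\Delta=\Delta_i-\varepsilon$, and let $k^2=\mathrm{KL}(R,Q)$. Let $Y$ be $X-\beta^\top W$ for the optimal coefficient of $Q$, shifted so that $\mathbb E_RY=0$. Then $\operatorname{sd}_QY\le\tau$. Put $b_0=\mathbb E_QY$, $b=|b_0|$ and $\zeta=\max(\operatorname{sd}_RY,\tau)$. We have $b\ge\Delta_i-\varepsilon-\varepsilon\zeta$.

Write
$$\operatorname{Var}_RY=\int Y(Y-b_0)\sqrt{dR\,dQ}+\int Y(Y-b_0)\sqrt{dR}\,\big(\sqrt{dR}-\sqrt{dQ}\big).$$
Apply Cauchy–Schwarz to both terms and divide by $\operatorname{sd}_RY$. This gives the first inequality below. The second follows from (7) and (8), which give $k^2\ge b^2/(2\zeta^2+b^2/2)$:
$$\zeta\le\tau+k(\sqrt{\kappa'}\zeta+b),\qquad(1-k)b\le\sqrt2\,k\zeta.$$

Suppose $3k\sqrt{\kappa'}<1$. Since $\kappa'\ge1$, the second inequality gives $b\le\zeta$, and then the first gives $(1-2k\sqrt{\kappa'})\zeta\le\tau$. Hence $\zeta\le3\tau$ and $(1-3k\sqrt{\kappa'})b\le\sqrt2\,k\tau$. It follows that
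$$\frac1k\le\Gamma:=3\sqrt{\kappa'}+\frac{\sqrt2\,\tau}{\Delta_i-\varepsilon-3\varepsilon\tau}.$$
This also holds trivially if $3k\sqrt{\kappa'}\ge1$.

By (9), $n\le\Gamma^2(\ell_T+c_n)$. So the number of plays of arm $i$ in good rounds, divided by $\log T$, has limit superior at most $\Gamma^2$ almost surely. By (10), this ratio is dominated by a constant times $1+V_i$. Apply the reverse Fatou lemma and let $\varepsilon\to0$. ∎

## C Lower Bounds

**Fact 1** (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). *For a consistent policy, a sub-optimal arm $i$ and any $Q\in\mathcal P_i$ with $\mathbb E_QX>\mu_{i^\star}$,*
$$\liminf_{T\to\infty}\frac{\mathbb E N_i(T)}{\log T}\ge\frac1{\mathrm{KL}(P_i,Q)}.$$

The usual argument applies unchanged to vector observations. The event $N_i(T)\le T/2$ has probability $1-o(1)$ on the instance, and at most $T^{-1+o(1)}$ when $Q$ replaces $P_i$. The chain rule and data processing then give $\mathbb EN_i(T)\,\mathrm{KL}(P_i,Q)\ge(1-o(1))\log T$.

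**Proof of Theorem 2.** Fix a sub-optimal arm $i$. Since $J$ is continuous in the gap, there are $\Sigma'\in\mathcal C_i$ and $\Delta'>\Delta_i$ with $J(\Delta',\Sigma_i,\Sigma')<d_i+\varepsilon$. Lemma 1 gives a finitely supported $P_i$ with the prescribed moments, and $Q_i\in\mathcal P_i$ with mean reward $\mu_i+\Delta'$ and $\mathrm{KL}(P_i,Q_i)<d_i+\varepsilon$. Give the optimal arms any finitely supported distributions with their prescribed moments. Apply Fact 1 to each sub-optimal arm. ∎

**Proof of Theorem 3.** Case (a) is immediate from (4). Invertible linear changes of $W$ and rescaling of $X$ preserve every $\rho_s$. So assume $\sigma=1$ and $\operatorname{Cov}(W)=I$ under $\Sigma$. Let $u=\operatorname{Cov}(X,W)$, so that $\|u\|=\rho$, and let $u'$ be the corresponding vector of $\Sigma'$.

*(b)* Here $\|u'\|=\rho$ and $\rho_s=\|(1-s)u+su'\|\ge\rho|1-2s|$, with equality for $u'=-u$. Thus
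$$\frac1\phi=\int_0^1\frac{2s\,ds}{1-\rho^2(1-2s)^2}=\frac{\operatorname{artanh}\rho}{\rho}.$$

*(c)* If $W$ has standard deviation $c$ under $\Sigma'$, then
$$\rho_s^2=\rho^2\frac{(1-s+sc)^2}{1-s+sc^2}.$$
For $c\le1$, this is at least $\rho^2(1-s)$, and it tends to that value as $c\to0$ for $s<1$. For $c\ge1$, it is at least $\rho^2s$ by symmetry.

The second lower bound gives the larger integral in (4), because $\int_0^1(2s-1)/(1-\rho^2s)\,ds\ge0$. The integrands are bounded by $2/(1-\rho^2)$, so dominated convergence yields
$$\frac1\phi=\int_0^1\frac{2s\,ds}{1-\rho^2+\rho^2s}=\frac{2[\rho^2+(1-\rho^2)\log(1-\rho^2)]}{\rho^4}.$$
This integrand is less than $2$ on $(0,1)$ and tends to $2$ as $\rho\to1$.

*(d)* Take $u'=-3u/7$. Then $\rho_s\le|1-10s/7|$, and
$$\frac1\phi\le\int_0^1\frac{2s\,ds}{1-(1-10s/7)^2}=\frac{49}{50}\log\frac72<1.23.$$

*(e)* Rotate so that $u=\rho e_1$. Let $\Sigma'$ have CV covariance $\operatorname{diag}(c^{-2},c^2,1,\dots,1)$ and $u'=\rho c\,e_2$. Its multiple correlation is $\rho$. For $0<s<1$,
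$$\rho_s^2=\rho^2\Big(\frac{(1-s)^2}{1-s+sc^{-2}}+\frac{s^2c^2}{1-s+sc^2}\Big)\to0\quad\text{as }c\to0.$$
Dominated convergence gives $1/\phi\le1$. The reverse inequality always holds. ∎

**Proof of Proposition 2.** Fix a sub-optimal arm and $\Delta'>\Delta_i$. Let $Q^0$ have $X\sim\mathcal N(\mu_i+\Delta',\sigma_i^2)$ and the same conditional distribution of $W$ given $X$ as $P_i$. Then $\mathrm{KL}(P_i,Q^0)=\Delta'^2/(2\sigma_i^2)$.

Let $Q^1$ have the same reward distribution as $Q^0$ and an independent normal $W$ with covariance $LI$. Choose the mean of this $W$ so that $Q=(1-\varepsilon)Q^0+\varepsilon Q^1$ has CV mean $\omega_i$. As $L\to\infty$, $\operatorname{Cov}_Q(X,W)$ stays fixed while $\operatorname{Cov}_Q(W)\succeq\varepsilon LI$. So $Q\in\mathcal P_i$ for large $L$.

Finally, $\mathrm{KL}(P_i,Q)\le\mathrm{KL}(P_i,Q^0)-\log(1-\varepsilon)$. Apply Fact 1, and let $\varepsilon\to0$ and $\Delta'\downarrow\Delta_i$. ∎

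**Proof of Proposition 3.** Choose $r$ in (6) so that $p=K/(4T)$. Then $2r\ge\rho\sigma\sqrt{K/T}$. When every arm has distribution $P_-$, some arm $i$ has $\mathbb EN_i(T)\le T/K$.

Change this arm to $P_+$. Couple the two runs so that they agree until arm $i$ first shows $W=1$. That happens with probability at most $pT/K=1/4$. On the new instance, therefore, $\mathbb EN_i(T)\le T/K+T/4\le3T/4$, and the regret is at least $2r\cdot T/4$. ∎

## D Confidence Intervals

**Proof of Theorem 4.** Put $L=\log(1/\delta)$, $\tau=\sigma\sqrt{1-\rho^2}$, $\sigma_r=\sqrt{\sigma^2+r^2}$ and $\tau_r=\sqrt{\tau^2+r^2}$. Note that $C_1\sigma^2=\sigma(\sigma+\tau)$.

*Step 1: a Hellinger inequality for $q=1$.* Let $P,Q$ belong to the class and have mean rewards $2r$ apart. With $h=h(P,Q)$, we claim that
$$2r^2\le h^2\sigma_r(\sigma_r+\tau_r). \tag{11}$$
Translate so that the mean rewards are $-r$ and $r$, and $\omega=0$. Let $Y=X-\beta W$ and $Y'=X-\beta'W$ use the optimal coefficients of $P$ and $Q$. Then $\mathbb E_PY^2=\mathbb E_QY'^2=\tau_r^2$, and $X$ has second moment $\sigma_r^2$ under both distributions. For $U\in\{X,Y,Y'\}$, Cauchy–Schwarz gives
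$$2r=\int U(dQ-dP)\le h\,\Big(\int U^2\big(\sqrt{dP}+\sqrt{dQ}\big)^2\Big)^{1/2}. \tag{12}$$

Suppose $\beta,\beta'$ have opposite signs. Then $X=\theta Y+(1-\theta)Y'$ for some $\theta\in[0,1]$, so
$$\int X^2\sqrt{dP\,dQ}=\theta\!\int XY\sqrt{dP\,dQ}+(1-\theta)\!\int XY'\sqrt{dP\,dQ}\le\sigma_r\tau_r.$$
Now (12) with $U=X$ proves (11).

Suppose they have the same sign, and by symmetry assume $|\beta|\le|\beta'|$. Then $Y$ is a convex combination of $X$ and $Y'$, so $\mathbb E_QY^2\le\sigma_r^2$. Now (12) with $U=Y$ gives $2r\le h(\sigma_r+\tau_r)$. This implies (11) because $\tau_r\le\sigma_r$.

*Step 2: upper bounds.* Form $N=\lfloor n/m\rfloor$ batches of size $m=\lceil n/L^2\rceil$. Then $N\le L^2$, $L/N\to0$ and $mN/n\to1$. After centering the CVs, the batch means multiplied by $\sqrt m$ have the original covariance, CV mean zero and mean reward $\sqrt m\,\mu$. Let $\hat P$ be their empirical distribution, and put $\eta=(L+c_N)/N=(1+o(1))L/N$.

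Let $I$ be the set of mean rewards of those $Q$ in the class with $\mathrm{KL}(\hat P,Q)<\eta$. By Lemma 2, $I$ contains $\sqrt m\,\mu$ with probability at least $1-\delta$. For any two such distributions, Jensen's inequality gives
$$\int\sqrt{dP\,dQ}\ge\exp\big(-\tfrac12\mathrm{KL}(\hat P,P)-\tfrac12\mathrm{KL}(\hat P,Q)\big)\ge e^{-\eta},$$
so $h^2\le2\eta$.

For $q=1$, inequality (11) shows that half the distance between their mean rewards satisfies $r^2\le\eta\sigma_r(\sigma_r+\tau_r)\le2\eta(\sigma^2+r^2)$. Hence $r\to0$ uniformly, and then $r^2\le(1+o(1))\eta\sigma(\sigma+\tau)$. The estimator $(\inf I+\sup I)/(2\sqrt m)$, set to zero if $I$ is empty, has the claimed radius.

For $q\ge2$, use (12) with $U=X$, which gives $r\le h\sigma_r$. The same argument then yields the constant $2$.

*Step 3: lower bound for $q=1$.* Fix $\varepsilon\in(0,1)$ and take $P_\pm$ from (6) with $r^2=(1-\varepsilon)\sigma(\sigma+\tau)L/n$. Their CVs have the same distribution. For an estimator with radius below $r$, the two error probabilities sum to at least the overlap $\int\min(dP_-^n,dP_+^n)$. It suffices to show that this overlap exceeds $2\delta$.

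By (6),
$$\alpha:=\int\sqrt{dP_-\,dP_+}=1-p+p\sqrt{1-b^2}=1-\frac{r^2}{\sigma_r(\sigma_r+\tau)},$$
so $\alpha^n=\delta^{1-\varepsilon+o(1)}$. Let $G=\sqrt{P_-P_+}/\alpha$, and let $S$ be the sum of the signs of the $n$ rewards. On $\{S=0\}$, both $P_-^n$ and $P_+^n$ equal $\alpha^nG^n$.

Under $G$, each sign is symmetric and is nonzero with probability at most $p$, which is eventually below $1/2$. The characteristic function of $S$ is then nonnegative, so $0$ is its most likely value. Chebyshev's inequality and $np=O(L)$ give
$$G^n(S=0)\ge\frac{3}{4(1+4\sqrt{np})}=\delta^{o(1)}.$$
The overlap is thus at least $\delta^{1-\varepsilon+o(1)}$, which eventually exceeds $2\delta$.

*Step 4: lower bound for $q\ge2$.* Take $\omega=0$ and $X\sim\mathcal N(\mp r,\sigma^2)$. Let
$$W=(X+r,\ X-r,\ 0,\dots,0)+(\zeta_1,\dots,\zeta_q).$$
The $\zeta_j$ are independent of each other and of $X$. They have positive finite variances and vanish with probability $1-\varepsilon$. The residual variance $v$ satisfies
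$$\frac1v=\frac1{\sigma^2}+\frac1{\operatorname{Var}\zeta_1}+\frac1{\operatorname{Var}\zeta_2}.$$

For mean reward $-r$, let the nonzero value of $\zeta_2$ be $2r/\varepsilon$, and let the other noises be symmetric. Then $\mathbb EW=0$. Since $\operatorname{Var}\zeta_2\to\infty$ as $\varepsilon\to0$, we can choose $\operatorname{Var}\zeta_1$ so that $v=\tau^2$. For mean reward $r$, exchange the roles of $\zeta_1$ and $\zeta_2$ and use the value $-2r/\varepsilon$.

Fix $n$ and let $\varepsilon\to0$. The two sample distributions converge in total variation to distributions in which $W$ is the same function of $X$. Their overlap therefore tends to that of the normal rewards alone, namely $2\Phi(-r\sqrt n/\sigma)$, where $\Phi$ is the standard normal distribution function. Hence
$$r_q(n,\delta)\ge\frac{\sigma\,\Phi^{-1}(1-\delta)}{\sqrt n}=(1+o(1))\,\sigma\sqrt{\frac{2L}{n}}.\qquad∎$$
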